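\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Multiplicative Sandwiching Bounds for Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The importance weights $w^*=R/P$ of two unknown distributions cannot be learned pointwise from samples. Gopalan, Reingold, Sharan and Wieder proposed a weaker goal, called sandwiching: on each set $C$ in a class $\mC$, the $R$-average of the learned weights $w$ should lie between $R(C)/P(C)$ and the $R$-average of $w^*$. They showed that multi-calibrated partitions achieve this up to an additive error proportional to $\|w\|_2^2$. That error can exceed both ends of the sandwich by an arbitrary factor.

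We remove the norm and obtain a purely multiplicative guarantee, with no assumption on $P$ or $R$. Given a weak agnostic learner for a class of VC dimension $d$, our polynomial-time algorithm satisfies both bounds within a factor $1\pm\epsilon$ on all sets with $P(C)\ge p$ and $R(C)\ge r$. It draws $\tO(d/(\epsilon^2p^2r^2))$ samples from $P$ and $\tO(d/(\epsilon^2pr^2))$ from $R$. Each bound is optimal in all four parameters up to logarithmic factors, even if the other distribution is known.

We also sharpen the original theorem under its own hypothesis. Every multi-calibrated partition satisfies a norm-free lower bound, but it can miss the upper bound by any factor. Our algorithm avoids this failure by raising the permitted weight of a point in stages, each of which is certified on all of $\mC$.
\end{abstract}

\section{Introduction}

Suppose that an insurer holds last year's claims, drawn from a distribution $P$, and this year's claims, drawn from $R$. To see what has changed, it would like to score each claim $x$ by its importance weight $w^*(x)=R(x)/P(x)$. Samples do not determine these scores, so it learns a substitute $w$. An analyst then picks a category $C$ from a large collection $\mC$ and looks at the average score of this year's claims in $C$. What should that average tell her?

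Gopalan, Reingold, Sharan and Wieder \cite{GRSW} answered with the \emph{sandwiching bounds}
\begin{equation}\label{eq:ideal}
\frac{R(C)}{P(C)}\ \le\ \E_{R|_C}[w]\ \le\ \E_{R|_C}[w^*].
\end{equation}
The left inequality is \textbf{completeness}: a category that has grown tenfold scores at least ten. The right one is \textbf{soundness}: a high average score is backed by the true weights. Their main theorem says that the weights of an $\alpha$-multi-calibrated partition satisfy\footnote{We use the numbering of the March 2021 arXiv version of \cite{GRSW}. Its Theorem 3.1 is printed without the term $2\alpha/P(C)$, which does appear in its Theorem 4.6. The term is needed. If $\mC=\{C\}$, $R(C)=\alpha$ and $P(C)=\alpha/10$, then the one-state partition is $\alpha$-multi-calibrated, $w\equiv1$, and the bound without the term reads $8\le1$.}
\begin{equation}\label{eq:old}
\frac{R(C)}{P(C)}-\frac{2\alpha}{P(C)}-\frac{2\alpha\|w\|_2^2}{R(C)}
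\ \le\ \E_{R|_C}[w]\ \le\ \E_{R|_C}[w^*]+\frac{3\alpha\|w\|_2^2}{R(C)},
\end{equation}
where $\|w\|_2^2=\E_P[w^2]$. The partitions that their algorithm computes incur a further error involving $\|w\|_4^2$.

\subsection{Limitations of Additive Error}

The norm in \eqref{eq:old} is taken over the whole domain and can be arbitrarily large. One strongly anomalous region can therefore void the guarantee for every ordinary category, however common that category is.

The two sides of \eqref{eq:old} turn out to differ. For completeness the norm is an artifact of the proof: we show that the same hypothesis gives the lower bound $(1-\alpha/R(C))_+^2\,R(C)/P(C)$. For soundness the difficulty is real. At any fixed $\alpha$, a multi-calibrated partition can overshoot $\E_{R|_C}[w^*]$ by an arbitrary factor, on a set that holds half the mass of both distributions.

\subsection{Multiplicative Sandwiching}

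Our main result is that the norm can nevertheless be removed from both sides. For arbitrary $P$ and $R$, we learn weights with
\begin{equation}\label{eq:mult}
(1-\epsilon)\frac{R(C)}{P(C)}\ \le\ \E_{R|_C}[w]\ \le\ (1+\epsilon)\E_{R|_C}[w^*]
\end{equation}
for all $C\in\mC$ with $P(C)\ge p$ and $R(C)\ge r$. We do not need $w^*$ to be bounded, or even finite. For classes of VC dimension $d$, we show that the sample complexity of this task is
\[
\tilde\Theta\Big(\frac{d}{\epsilon^2p^2r^2}\Big)\ \text{from }P,
\qquad
\tilde\Theta\Big(\frac{d}{\epsilon^2p\,r^2}\Big)\ \text{from }R,
\]
and that it is attained in polynomial time with a weak agnostic learner.

These rates are better than what the recent optimal algorithms for multi-calibration \cite{CLNR,NR,Oko} give as black boxes. Take $p=r=\gamma$. Weights as large as $1/\gamma$ may be needed, while $\E_R[w1_C]$ may have to be accurate to within $\epsilon\gamma^2$. After rescaling the weights to $[0,1]$, a uniform additive guarantee must have error $\alpha\le\epsilon\gamma^3$. The oracle-efficient rate $d/\alpha^3$ of \cite{Oko} then becomes $d/(\epsilon^3\gamma^9)$, and even the rate $d/\alpha^2$ would give $d/(\epsilon^2\gamma^6)$. The correct answer is $d/(\epsilon^2\gamma^4)$.

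\subsection{Promotion}

The statistical error on a set $C$ is governed by the largest weights that the algorithm is \emph{allowed} to use in $C$, whether or not it uses them. We therefore start with a tiny cap on the weights. In each round, a point either receives a weight below the cap or is \emph{promoted} to the next round, in which the cap doubles. We require the promoted part of every $C\in\mC$ to have a ratio of $R$-mass to $P$-mass that is at least the cap, up to the statistical error of that round.

This requirement gives a contracting recurrence for the error scales of successive rounds. As a result, the scale on $C$ stays bounded in terms of $\E_R[w^*1_C]$, regardless of the weights elsewhere. We implement each round by combining known tools from forecasting and transductive learning, which are credited in Section~\ref{sec:related}.

\subsection{Summary of Our Contributions}

\begin{enumerate}
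\item We strengthen both sides of \eqref{eq:old} under the same hypothesis, removing the norm from the lower bound (Theorem~\ref{thm:sharp}). We show that the hypothesis gives no multiplicative upper bound (Theorem~\ref{thm:gap}).
\item We give an efficient algorithm whose weights satisfy norm-free sandwiching bounds on every set of $\mC$ (Theorem~\ref{thm:main}). These imply \eqref{eq:mult} (Corollary~\ref{cor:mult}).
\item We prove matching lower bounds on the number of samples from each distribution (Theorem~\ref{thm:lower}).
\end{enumerate}

Our gains are in the form of the guarantee and in the number of samples. We do not improve on the number of learner calls in \cite{GRSW}. Our weights also do not have the form $R(S)/P(S)$ for a partition, and evaluating them calls the learner. Section~\ref{sec:variants} explains how to avoid these calls with polynomially more samples.

\subsection*{Outline of this Paper}

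Section~\ref{sec:def} sets up notation, and Section~\ref{sec:sharp} treats multi-calibrated partitions. Section~\ref{sec:main} proves the main theorem from a lemma about a single round, which is established in Section~\ref{sec:round}. The lower bounds are in Section~\ref{sec:lower} and further references are in Section~\ref{sec:related}. The appendices contain the gap instances and a martingale argument.

\section{Sandwiching and Weak Learning}\label{sec:def}

The domain $\X$ is countable, and $t_+=\max(t,0)$. We write $P[f;C]=\sum_{x\in C}P(x)f(x)$, and likewise for $R$. If $f$ is random, this notation includes the expectation over $f$. We set $w^*(x)=\infty$ when $P(x)=0<R(x)$. For a set with $R(C)>0$, let
\[
\rho(C)=\frac{R(C)}{P(C)},\qquad V(C)=R[w^*;C].
\]
Both may be infinite. Since $\E_{R|_C}[w]=R[w;C]/R(C)$, the bounds \eqref{eq:ideal} say that $\rho(C)R(C)\le R[w;C]\le V(C)$. We access $V(C)$ through the usual variational inequality for the $\chi^2$ divergence \cite{NWJ}.

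\begin{lemma}\label{lem:var}
Every bounded, possibly random, function $g$ satisfies $2R[g;C]\le V(C)+P[g^2;C]$. In particular, $V(C)\ge\rho(C)R(C)$.
\end{lemma}
\begin{proof}
If $V(C)<\infty$, expand $P[(w^*-g)^2;C]\ge0$. For the second claim, optimize over constant $g$.
\end{proof}

\begin{definition}[\cite{GRSW}]
Consider a partition of $\X$ into states of positive mass under $P$ and $R$. It is $\alpha$-multi-calibrated for $(P,R,\mC)$ if $|R(C|S)-P(C|S)|\le\alpha$ for all states $S$ and all $C\in\mC$. Its weights are $w(x)=w(S)=R(S)/P(S)$ for $x\in S$.
\end{definition}

We use weak agnostic learning in its correlation form. As in \cite{GRSW}, the learner is proper and has no failure probability.

\begin{definition}\label{def:learner}
Let $\kappa\ge1$. A $\kappa$-weak learner for $\mC$ takes points $x_1,\dots,x_t$, reals $c_1,\dots,c_t$ and a threshold $\theta>0$, and returns $C'\in\mC$. If some $C\in\mC$ has $\sum_{i:x_i\in C}c_i\ge\kappa\theta$, then $\sum_{i:x_i\in C'}c_i\ge\theta$.
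\end{definition}

Empirical risk minimization gives $\kappa=1$. We only make calls in which $\theta/\sum_i|c_i|$ is at least inverse polynomial. The classification form of the learner used in \cite{GRSW} also suffices for a polynomial-time algorithm (Section~\ref{sec:variants}).

Running times count a learner call, a membership test or an arithmetic operation as one step. The notation $\tO$ hides factors polylogarithmic in all parameters, including the inverse failure probability.

\section{Multi-calibration implies Norm-Free Completeness}\label{sec:sharp}

We begin with what can be obtained from the hypothesis of \cite[Theorem 3.1]{GRSW}.

\begin{theorem}\label{thm:sharp}
Let $w$ be the weights of a partition that is $\alpha$-multi-calibrated for $(P,R,\mC)$. For every $C\in\mC$ with $P(C),R(C)>0$,
\[
\Big(1-\frac{\alpha}{R(C)}\Big)_+^2\,\rho(C)\ \le\ \E_{R|_C}[w]\ \le\ \E_{R|_C}[w^*]+\frac{\alpha\|w\|_2^2}{R(C)}.
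\]
\end{theorem}
\begin{proof}
Let $a_S=R(C|S)$ and $b_S=P(C|S)$. Then $R[w;C]=\sum_SR(S)a_Sw(S)$ and $P(C)=\sum_SR(S)b_S/w(S)$. By Cauchy--Schwarz,
\[
\sqrt{R[w;C]\,P(C)}\ \ge\ \sum_SR(S)\sqrt{a_Sb_S}\ \ge\ \sum_SR(S)(a_S-\alpha)=R(C)-\alpha,
\]
which gives the lower bound. For the upper bound, Lemma~\ref{lem:var} gives
\[
R[w;C]-V(C)\le P[w^2;C]-R[w;C]=\sum_SR(S)w(S)(b_S-a_S)\le\alpha\|w\|_2^2.\qedhere
\]
\end{proof}

The lower bound is at least $\rho(C)-2\alpha/P(C)$, so Theorem~\ref{thm:sharp} implies \eqref{eq:old}. The next theorem, proved in Appendix~\ref{app:gap}, limits further progress from this hypothesis.

\begin{theorem}\label{thm:gap}
Fix $\alpha\in(0,1)$. For every value of $R(C)$ in $(\alpha,1)$, the lower bound of Theorem~\ref{thm:sharp} is tight up to a factor $1-\alpha$. Moreover, for every $K>1$ there are $P,R$, a set $C$ with $P(C),R(C)\ge1/2$, and a partition that is $\alpha$-multi-calibrated for $(P,R,\{C\})$, whose weights satisfy $\E_{R|_C}[w]>K\E_{R|_C}[w^*]$.
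\end{theorem}

\section{Promotion implies Multiplicative Sandwiching}\label{sec:main}

The following is our main theorem. The parameter $B$ is the largest ratio that the user wishes to detect. It is not an assumption on $w^*$.

\begin{theorem}\label{thm:main}
Let $\mC$ have VC dimension at most $d$, where $d\ge1$, and a $\kappa$-weak learner. Let $B\ge1$ and $\sigma,\delta\in(0,1)$. For any $P$ and $R$, Algorithm~\ref{alg:main} draws
\[
\tO(\kappa dB^2/\sigma^2)\text{ samples from }P\quad\text{and}\quad\tO(\kappa dB/\sigma^2)\text{ samples from }R,
\]
and returns a deterministic function $w:\X\to[0,2B]$. With probability at least $1-\delta$, every $C\in\mC$ with $R(C)>0$ satisfies
\begin{equation}\label{eq:main}
\sqrt{\min(\rho(C),B)}-\frac{\sigma}{\sqrt{R(C)}}\ \le\ \sqrt{\E_{R|_C}[w]}\ \le\ \sqrt{\E_{R|_C}[w^*]}+\frac{\sigma}{\sqrt{R(C)}},
\end{equation}
and every $C\in\mC$ satisfies the multi-accuracy bounds
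\begin{equation}\label{eq:macc}
R(C\cap\{w^*\le B\})-\sigma\ \le\ P[w;C]\ \le\ R(C)+\sigma.
\end{equation}
Both the algorithm and the evaluation of $w$ take time $\mathrm{poly}(\kappa,d,B,1/\sigma,\log(1/\delta))$.
\end{theorem}

\begin{corollary}\label{cor:mult}
Let $\epsilon,p,r\in(0,1)$. With $\tO(\kappa d/(\epsilon^2p^2r^2))$ samples from $P$ and $\tO(\kappa d/(\epsilon^2pr^2))$ from $R$, one can find in polynomial time weights that, with probability at least $1-\delta$, satisfy \eqref{eq:mult} for all $C\in\mC$ with $P(C)\ge p$ and $R(C)\ge r$.
\end{corollary}
\begin{proof}
Take $B=1/p$ and $\sigma=\epsilon r/3$. For such $C$ we have $\rho(C)\le B$ and $r^2\le\rho(C)R(C)\le V(C)$. So the error term in \eqref{eq:main} is at most $\epsilon/3$ times the main term on either side. Now square.
\end{proof}

\subsection{The Algorithm}

In a round with cap $\lambda$, each point receives an action from $A_\lambda=[0,\lambda]\cup\{\up\}$, where $\up$ means promotion. The \emph{value} of an action is $\bar a=a$ for $a\in[0,\lambda]$, and $\bar a=\lambda$ for $a=\up$.

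\begin{definition}
A $\lambda$-test is a function $\phi:A_\lambda\to\mathbb{R}$ that is continuous and piecewise linear on $[0,\lambda]$, with at most two pieces, and has $\phi(\up)\le0$. It comes with a bound $b_\phi>0$ such that $|\phi|\le b_\phi$.
\end{definition}

The next lemma describes one round. The function $h$ is the fraction of each point that is still unassigned. What matters is that the first error term involves only the unassigned part of $C$.

\begin{lemma}\label{lem:round}
Let $\Lambda\ge1$, $0<\lambda\le\Lambda$, $\nu,\delta\in(0,1)$ and $h:\X\to[0,1]$. Let $\Phi$ be a family of $K$ $\lambda$-tests with bounds $b_\phi\le\Lambda$. From $\tO(\kappa d\Lambda^2/\nu)$ samples of $P$ and $\tO(\kappa d\Lambda/\nu)$ samples of $R$, one can construct a list of functions $\X\to A_\lambda$ with the following property. Let $\ba$ be a uniformly random member of the list. With probability at least $1-\delta$ over the construction, for all $C\in\mC$, $\phi\in\Phi$ and $\eta\in(0,1]$,
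\begin{equation}\label{eq:round}
R[h\,\phi(\ba);C]-P[h\,\bar\ba\,\phi(\ba);C]\ \le\ \eta\,b_\phi^2\Big(P[h;C]+\frac{R[h;C]}{\Lambda}\Big)+\frac\nu\eta .
\end{equation}
Given the values of $h$ at the samples and at $x$, constructing the list and evaluating all of it at $x$ take time $\mathrm{poly}(\kappa,d,\Lambda,K,1/\nu,\log(1/\delta))$.
\end{lemma}

We now fix the parameters:
\[
\Lambda=2B,\qquad m=\lceil\log_2(\Lambda/\sigma)\rceil+1,\qquad \lambda_j=2^{j-m}\Lambda,\qquad \nu=\frac{\sigma^2}{200m^2}.
\]
Thus $\lambda_1\le\sigma$ and $\lambda_m=\Lambda$. Let $G$ consist of the multiples of $B/\lceil2B/\sigma\rceil$ in $(0,B]$. Let $\Psi$ consist of the following functions of $a\in[0,\Lambda]$:
\[
-a,\qquad (2\tau-a)_+\ \ (\tau\in G),\qquad -1,\qquad \min(1,2-a/B).
\]
All of them are nonpositive at $\Lambda$. Each $\psi\in\Psi$ defines a $\lambda_j$-test $\psi_j$ that equals $\psi$ on $[0,\lambda_j]$, with $\psi_j(\up)=0$ for $j<m$ and $\psi_m(\up)=\psi(\Lambda)$. We give the four types the bounds $\lambda_j$, $2\tau$, $1$ and $1$. The \emph{promotion test} $\pi_j$ is zero on $[0,\lambda_j]$, has $\pi_j(\up)=-\lambda_j$, and has bound $\lambda_j$.

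\begin{algorithm}[ht]
\caption{Promote$(P,R,\mC,B,\sigma,\delta)$}\label{alg:main}
\begin{enumerate}
\item Let $h_1\equiv1$.
\item For $j=1,\dots,m$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:round} to fresh samples, with cap $\lambda_j$, function $h_j$, tests $\{\pi_j\}\cup\{\psi_j:\psi\in\Psi\}$ and failure probability $\delta/m$. Let $\ba_j$ be a random member of the resulting list.
\item Let $h_{j+1}(x)=h_j(x)\Pr[\ba_j(x)=\up]$.
\end{enumerate}
\item For independent $\ba_1,\dots,\ba_m$, let $\bw(x)$ be the first $\ba_j(x)$ that differs from $\up$, or $\Lambda$ if there is none. Return $w(x)=\E[\bw(x)]$.
\end{enumerate}
\end{algorithm}

The probabilities and expectations here are finite averages over the lists. We store $h_j$ at the samples of round $j$, so one sweep through the rounds computes $h_1(x),\dots,h_{m+1}(x)$ and $w(x)$. This gives the time and sample bounds in Theorem~\ref{thm:main}.

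\subsection{Analysis}

Assume from now on that \eqref{eq:round} holds in all rounds, which happens with probability at least $1-\delta$. Fix $C\in\mC$, and write $V=V(C)$ and $\mu_j=P[h_j;C]+R[h_j;C]/\Lambda$. For $\psi\in\Psi$ we have, pointwise,
\[
\E[\psi(\bw)]=\sum_jh_j\E[\psi_j(\ba_j)],\qquad
\E[\bw\,\psi(\bw)]=\sum_jh_j\E[\bar\ba_j\,\psi_j(\ba_j)].
\]
Summing \eqref{eq:round} over the rounds therefore gives, for all $\eta\in(0,1]$,
\begin{equation}\label{eq:sum}
R[\psi(\bw);C]-P[\bw\,\psi(\bw);C]\ \le\ \eta\sum_{j=1}^mb_{\psi_j}^2\mu_j+\frac{m\nu}{\eta}.
\end{equation}
The key step is to show that little of $C$ reaches a high cap unless $V$ is large.

\begin{lemma}\label{lem:promote}
For every $j\le m$, we have $\lambda_j^2\mu_j\le12V+2\sigma^2$.
\end{lemma}
\begin{proof}
Let $M_j=\lambda_j^2\mu_j$. Then $M_1\le2\sigma^2$. For $j<m$, put
\[
u=\lambda_j^2P[h_{j+1};C],\qquad v=\lambda_jR[h_{j+1};C].
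\]
Equation \eqref{eq:round} for $\pi_j$, with $\eta=1/20$, gives $u\le v+M_j/20+20\nu$. Lemma~\ref{lem:var} for $g=\lambda_jh_{j+1}$ gives $2v\le V+u$, since $h_{j+1}^2\le h_{j+1}$. Together these yield $u\le V+M_j/10+40\nu$. As $\lambda_{j+1}=2\lambda_j\le\Lambda$,
\[
M_{j+1}\le4u+2v\le5u+V\le6V+M_j/2+200\nu .
\]
Since $200\nu\le\sigma^2$, the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Soundness.} We may assume that $V<\infty$. Let $\epsilon\in(0,1]$. Apply Lemma~\ref{lem:var} to $\bw$, then \eqref{eq:sum} with $\psi(a)=-a$ and $\eta=\epsilon/(12m)$, and then Lemma~\ref{lem:promote}:
\[
R[w;C]-V\ \le\ P[\bw^2;C]-R[\bw;C]\ \le\ \epsilon V+\frac{\epsilon\sigma^2}{6}+\frac{12m^2\nu}{\epsilon}\ \le\ \epsilon V+\frac{\sigma^2}{\epsilon}.
\]
Take $\epsilon=\sigma/\sqrt V$ if $V\ge\sigma^2$, and $\epsilon=1$ otherwise. In both cases $R[w;C]\le(\sqrt V+\sigma)^2$. Dividing by $R(C)$ gives the upper bound in \eqref{eq:main}.

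\emph{Completeness.} Let $\rho=\min(\rho(C),B)$ and $L=\rho R(C)$. We must show that $\sqrt{R[w;C]}\ge\sqrt L-\sigma$, so assume $L>\sigma^2$. We claim that some $\tau\in G$ with $\tau\le\rho$ satisfies
\begin{equation}\label{eq:grid}
2\tau R(C)-\tau^2P(C)\ge L-\sigma^2/4 .
\end{equation}
If $\rho=B$, take $\tau=B$ and use $BP(C)\le R(C)$. Otherwise $L=\rho^2P(C)$, so $\rho>\sigma$ and there is $\tau\in G\cap[\rho-\sigma/2,\rho]$. The left side of \eqref{eq:grid} then equals $L-P(C)(\rho-\tau)^2$, which proves the claim.

Let $\psi(a)=(2\tau-a)_+$. We have $\psi(a)\ge2\tau-a$ and $a\psi(a)\le\tau^2$. Also,
\[
b_{\psi_j}^2\mu_j\le4\tau^2\big(P(C)+R(C)/(2B)\big)\le6L .
\]
Hence \eqref{eq:sum} with $\eta=\sigma/(12m\sqrt L)$ gives
\begin{align*}
R[w;C]&\ge2\tau R(C)-\tau^2P(C)-6m\eta L-m\nu/\eta\\
&\ge L-\sigma^2/4-0.56\,\sigma\sqrt L\ \ge\ L-\sigma\sqrt L\ \ge\ (\sqrt L-\sigma)^2 .
\end{align*}

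\emph{Multi-accuracy.} For the last two types of test, take $\eta=\sqrt\nu$. Since $\mu_j\le2$, the right side of \eqref{eq:sum} is at most $3m\sqrt\nu\le\sigma$. The choice $\psi=-1$ gives the upper bound in \eqref{eq:macc}. The choice $\psi(a)=\min(1,2-a/B)$ gives
\[
R(C)-P[w;C]\le\sigma+\sum_{x\in C}\E\big[(R(x)-\bw(x)P(x))(1-\psi(\bw(x)))\big].
\]
The factor $1-\psi(\bw(x))$ lies in $[0,1]$ and vanishes unless $\bw(x)>B$. So the summand is nonpositive if $w^*(x)\le B$, and is at most $R(x)$ otherwise.
\end{proof}

\section{Algorithm for a Single Round}\label{sec:round}

This section proves Lemma~\ref{lem:round}. We turn the learner into an auditor that accepts random signs, and then choose actions whose residuals the auditor also accepts.

Let $\D$ be the distribution of $z=(x,y)$ in which, with probability $1/(1+\Lambda)$, we have $x\sim R$ and $y=1$, and otherwise $x\sim P$ and $y=0$. Define
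\[
s_\phi(x)=\frac{b_\phi h(x)}{\Lambda},\qquad
v_\phi(a,y)=\frac{\phi(a)}{b_\phi}\Big(y-(1-y)\frac{\bar a}{\Lambda}\Big),\qquad
u_\phi(a,z)=s_\phi(x)v_\phi(a,y).
\]
Then $s_\phi\in[0,1]$ and $|v_\phi|\le1$. The left side of \eqref{eq:round} equals $\Lambda(1+\Lambda)\E[1_C(x)u_\phi(\ba(x),z)]$, where $z\sim\D$. Similarly,
\[
\Lambda(1+\Lambda)\E_\D[1_Cs_\phi^2]=b_\phi^2\big(P[h^2;C]+R[h^2;C]/\Lambda\big).
\]
Since $h^2\le h$ and $\Lambda\ge1$, it suffices to prove
\begin{equation}\label{eq:goal}
\E[1_C(x)u_\phi(\ba(x),z)]\le\eta\E_\D[1_Cs_\phi^2]+\frac{\nu}{2\Lambda^2\eta}.
\end{equation}
Let $n\ge200$ be the least integer with
\begin{equation}\label{eq:n}
n\ge200\kappa D\Lambda^2/\nu,\qquad\text{where }D=10d\ln n+\ln(K/\delta).
\end{equation}
Thus $n=\tO(\kappa d\Lambda^2/\nu)$. Let $H$ be the set of powers of two in $[1/n,1/4]$. Given points $x_1,\dots,x_t$, we abbreviate $\sum_{i:x_i\in C}$ to $\sum_C$.

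\subsection{Two Basic Operations}

\begin{lemma}\label{lem:audit}
Let $n<t\le2n$, $x_1,\dots,x_t\in\X$ and $s_1,\dots,s_t\in[0,1]$. There is a polynomial-time auditor that rejects a uniformly random $\xi\in\{\pm1\}^t$ with probability at most $1/(4nK)$, and accepts $\xi$ only if
\[
\textstyle\sum_Cs_i\xi_i\le\eta\sum_Cs_i^2+\kappa D/\eta\qquad\text{for all }C\in\mC,\ \eta\in H.
\]
\end{lemma}
\begin{proof}
For each $\eta\in H$, call the learner with $c_i=s_i\xi_i-\eta s_i^2$ and $\theta=D/\eta$. Reject if a returned set $C'$ has $\sum_{C'}c_i\ge D/\eta$. The claim about acceptance follows from Definition~\ref{def:learner}.

For uniform $\xi$ and fixed $C$ and $\eta$, the inequality $\cosh q\le e^{q^2/2}$ gives $\E\exp(\eta\sum_Cc_i)\le1$. So $\sum_Cc_i\ge D/\eta$ with probability at most $e^{-D}$. By Sauer's lemma, $\mC$ has at most $(2n+1)^d$ traces on the points. The rejection probability is therefore at most $n(2n+1)^de^{-D}\le1/(4nK)$.
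\end{proof}

\begin{lemma}\label{lem:root}
Given numbers $f_\phi\ge0$, one can compute a distribution on at most two actions such that $\E_a\sum_\phi f_\phi v_\phi(a,y)\le0$ for both $y=0$ and $y=1$.
\end{lemma}
\begin{proof}
Let $\Gamma=\sum_\phi f_\phi\phi/b_\phi$. We need $\E[\Gamma(a)]\le0$ and $\E[\bar a\,\Gamma(a)]\ge0$. If $\Gamma(0)\le0$, take $a=0$. Otherwise, if $\Gamma$ has a root in $[0,\lambda]$, take that root. In the remaining case, continuity gives $\Gamma(\lambda)>0\ge\Gamma(\up)$. Mix $\lambda$ and $\up$ so that $\E[\Gamma(a)]=0$. Both have value $\lambda$, so $\E[\bar a\,\Gamma(a)]=0$ as well.
\end{proof}

\subsection{A Pass over the Sample}

\begin{lemma}\label{lem:pass}
Let $n<t\le2n$ and fix any $z_1,\dots,z_t$. There is a randomized polynomial-time procedure that chooses actions $a_1,\dots,a_t$, using only the points $x_1,\dots,x_t$ and the labels $y_1,\dots,y_{i-1}$ to choose $a_i$, such that for all $C\in\mC$, $\phi\in\Phi$ and $\eta\in H$,
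\[
\textstyle\E\sum_Cu_\phi(a_i,z_i)\le\eta\sum_Cs_\phi(x_i)^2+2\kappa D/\eta .
\]
\end{lemma}
\begin{proof}
For each $\phi$, take the auditor with $s_i=s_\phi(x_i)$. For a string $\xi$ of at most $t$ signs, let $F_\phi(\xi)$ be the probability that this auditor rejects a uniformly random completion of $\xi$. We maintain a string $\xi^\phi$ for each test, initially empty. Step $i$ is as follows.
\begin{enumerate}
\item Let $f_\phi=\frac12(F_\phi(\xi^\phi,+1)-F_\phi(\xi^\phi,-1))$. By running the auditor on $O(n^4K^2)$ random completions, compute an estimate $\hat f_\phi$ with $\E|\hat f_\phi-f_\phi|\le1/(8n^2K)$.
\item Draw $a_i$ from the distribution of Lemma~\ref{lem:root} for the coefficients $(\hat f_\phi)_+$.
\item Read $y_i$. If $\hat f_\phi>0$, append to $\xi^\phi$ a random sign $\xi_i^\phi$ with mean $v_\phi(a_i,y_i)$. Otherwise append $\xi_i^\phi=+1$.
\end{enumerate}
The value of $F_\phi$ at a string is the average of its values at the two extensions. So step $i$ changes $\sum_\phi F_\phi(\xi^\phi)$ by
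\[
\sum_\phi\xi_i^\phi f_\phi\le\sum_\phi\xi_i^\phi\hat f_\phi+\sum_\phi|\hat f_\phi-f_\phi|.
\]
In the first sum on the right, the tests with $\hat f_\phi>0$ contribute at most zero in expectation by Lemma~\ref{lem:root}. Each other test contributes $\hat f_\phi\le0$. The expected increase is thus at most $1/(8n^2)$ per step. The initial sum is at most $1/(4n)$, so each auditor rejects its final string with probability at most $1/(2n)$.

By step 3, $\E[u_\phi(a_i,z_i)]\le\E[s_\phi(x_i)\xi_i^\phi]$. The sum $\sum_Cs_\phi(x_i)\xi_i^\phi$ obeys Lemma~\ref{lem:audit} if the auditor accepts, and is at most $2n$ otherwise. Rejection therefore adds at most $1\le\kappa D/\eta$ to the bound on its expectation.
\end{proof}

\subsection{Actions for New Points}

Given a multiset $Z$ of $t-1$ examples and a query $x$, arrange these $t$ items in uniformly random order. Run the pass until it reaches the query, and output the action chosen there. This needs no label for $x$.

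For $z=(x,y)$, let $g_\phi(Z;z)$ be the expectation of $u_\phi(a,z)$ for this action $a$. Note that $|g_\phi(Z;z)|\le s_\phi(x)$. Averaging Lemma~\ref{lem:pass} over all orders shows that, for any $z_1,\dots,z_t$,
\begin{equation}\label{eq:loo}
\textstyle\sum_Cg_\phi(z_{-i};z_i)\le\eta\sum_Cs_\phi(x_i)^2+2\kappa D/\eta,
\end{equation}
where $z_{-i}$ is the multiset of the other $t-1$ examples. Appendix~\ref{app:mart} converts this into the following population bound, by the method of \cite{ACSZ}.

\begin{lemma}\label{lem:gen}
Draw $z_1,\dots,z_{2n}$ independently from $\D$, and let $\bar g_\phi(z)=\frac1n\sum_{t=n+1}^{2n}g_\phi(z_{<t};z)$. With probability at least $1-\delta/3$, for all $C\in\mC$, $\phi\in\Phi$ and $\eta\in H$,
\[
\E_\D[1_C\bar g_\phi]\le7\eta\E_\D[1_Cs_\phi^2]+\frac{5\kappa D}{\eta n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Draw $z_1,\dots,z_{2n}$ from $\D$, and abort if this requires more than $4n/\Lambda$ samples from $R$. The expected number required lies between $n/\Lambda\ge200D$ and $2n/\Lambda$. By the Chernoff bound, we abort with probability at most $\delta/3$.

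A \emph{seed} consists of a uniform $t\in\{n+1,\dots,2n\}$, a random order of $t$ items, and the coins of the pass. With $Z=z_{<t}$, each seed defines a function $\X\to A_\lambda$. Our list consists of the functions given by $\lceil2n^2D\rceil$ independent seeds.

Let $\hat g_\phi(z)$ be the average of $u_\phi(\ba(x),z)$ over the list. Its mean over the seeds is $\bar g_\phi(z)$, and Hoeffding's inequality gives $\Pr[|\hat g_\phi(z)-\bar g_\phi(z)|>1/n]\le2e^{-D}$. By Markov's inequality, except with probability $2nKe^{-D}\le\delta/3$, for every $\phi$ the set of $z$ with such a deviation has $\D$-mass at most $1/n$. In that case $\E_\D|\hat g_\phi-\bar g_\phi|\le3/n$. With Lemma~\ref{lem:gen}, we get
\[
\E_\D[1_C\hat g_\phi]\le7\eta'\E_\D[1_Cs_\phi^2]+\frac{6\kappa D}{\eta'n}
\]
for all $\eta'\in H$. This also holds for $\eta'<1/n$, since the right side then exceeds $1$. Given $\eta\in(0,1]$, choose a power of two $\eta'\in(\eta/14,\eta/7]$. The last term is at most $84\kappa D/(\eta n)$, so \eqref{eq:goal} follows from \eqref{eq:n}.
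\end{proof}

\subsection{Variants}\label{sec:variants}

\textbf{The learner of \cite{GRSW}.} Their $(\alpha,\alpha',L)$-learner receives $L$ draws from a distribution with binary labels. If some set in $\mC$ has agreement at least $(1+\alpha)/2$ with the labels, it returns a set in $\mC$ with agreement at least $(1+\alpha')/2$. Suppose that $\alpha\le\nu/(400\Lambda^2)$. Let $n\ge200$ be least with $n\ge2D/\alpha'^2$, and put $\kappa=2\alpha n/D\ge1$. Then \eqref{eq:n} holds.

The learner was used only in Lemma~\ref{lem:audit}, and Lemma~\ref{lem:pass} allows a randomized auditor. Run their learner on a uniformly chosen $x_i$ with a $\pm1$ label of mean $s_i\xi_i$. Reject if $|\sum_is_i\xi_i|\ge\alpha't$, or if the returned set has $\sum_i(2\cdot1_{C'}(x_i)-1)s_i\xi_i\ge\alpha't$. By Hoeffding's inequality, uniform signs are rejected with probability at most $((2n+1)^d+2)e^{-D}\le1/(4nK)$. Acceptance implies $\sum_Cs_i\xi_i\le(\alpha+\alpha')t/2\le\kappa D$ for all $C$.

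Thus their learner, with $\alpha=\tilde\Theta(\sigma^2/B^2)$, yields \eqref{eq:main} and \eqref{eq:macc} from $\tO(d/\alpha'^2)$ samples. The time is polynomial in the earlier parameters, $L$ and $1/\alpha'$.

\medskip\noindent
\textbf{Evaluation without the learner.} Equation \eqref{eq:main} depends on $w$ only through the numbers $R[w;C]$. With polynomially many more samples from $R$, standard multi-accuracy boosting \cite{HKRR} applied to $w/(2B)$ finds $w'\ge0$ with $|R[w'-w;C]|\le\sigma^2$ for all $C\in\mC$. This $w'$ is an explicit function of polynomially many sets of $\mC$, and it satisfies \eqref{eq:main} with $2\sigma$ in place of $\sigma$.

\section{Matching Lower Bounds}\label{sec:lower}

Estimating a single ratio $R(C)/P(C)$ takes only $O(1/(\epsilon^2\min(p,r)))$ samples. Sandwiching costs more because a set with small weights may contain a tiny piece of a set with large weights. Soundness for all such pieces forces the algorithm to learn the large weights almost pointwise.

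\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\epsilon\le10^{-6}$ and $0<p,r\le1/4$. There is a class $\mC$ of VC dimension at most $d$ with the following property. Suppose that, for all $P$ and $R$, an algorithm achieves \eqref{eq:mult} on all $C\in\mC$ with $P(C)\ge p$ and $R(C)\ge r$, with probability at least $2/3$. Then it needs
\begin{itemize}
\item $\Omega(d/(\epsilon^2pr^2))$ samples from $R$, even if it knows $P$, and
\item $\Omega(d/(\epsilon^2p^2r^2))$ samples from $P$, even if it knows $R$.
\end{itemize}
\end{theorem}

For constant $\kappa$, Corollary~\ref{cor:mult} is therefore optimal up to logarithmic factors. Fixing $\epsilon=10^{-6}$ shows the same for Theorem~\ref{thm:main}, when $B\ge4$ and $\sigma$ is below an absolute constant.

\begin{proof}
\emph{The instances.} Let $k=d-1$ and $N=\lfloor k/(32pr^2)\rfloor\ge2k$. Put $\Delta=720\epsilon$, so that $\Delta^2\le\epsilon$, and $b=1/(2p)$. The domain is $\{x_0,x_1\}\cup T$, where $T=[N]\times\{\pm1\}$. The class consists of $T$, $\{x_0\}$, and the sets $\{x_0\}\cup A$ with $A\subseteq T$ and $|A|=k$.

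No member contains $x_1$, and only one omits $x_0$. So a shattered set with two or more points lies in $T$. No $k+2$ points of $T$ have a trace of size $k+1$. Hence the VC dimension is at most $k+1=d$.

Set $P(x_0)=1/2$, $R(x_0)=r$, $P(T)=p$ and $R(T)=1/2$, and put the remaining mass on $x_1$. Every member of $\mC$ then meets both mass thresholds. For a hidden $\chi\in\{\pm1\}^N$, consider two families:
\begin{align*}
\text{(I)}\quad&P(i,\ell)=\frac p{2N},&&R(i,\ell)=\frac{1+\ell\chi_i\Delta}{4N};\\
\text{(II)}\quad&P(i,\ell)=\frac{p(1-\ell\chi_i\Delta)}{2N},&&R(i,\ell)=\frac1{4N}.
\end{align*}
In both, every $x\in T$ has $R(x)\ge1/(8N)$ and $R(x)w^*(x)\ge b/(8N)$, and
\begin{equation}\label{eq:sep}
w^*(i,\chi_i)-w^*(i,-\chi_i)\ge2\Delta b .
\end{equation}
The value $V(T)$ is $(b/2)(1+\Delta^2)$ in (I) and $(b/2)/(1-\Delta^2)$ in (II). Hence $V(T)\le b$ and $\rho(T)R(T)=b/2\ge(1-\epsilon)V(T)$. Every $k$-subset $A$ of $T$ has $V(A)\ge kb/(8N)\ge2r^2=V(\{x_0\})$.

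\emph{Sandwiching reveals $\chi$.} Suppose that $w$ satisfies \eqref{eq:mult} on $\mC$. Soundness on $\{x_0\}\cup A$ and completeness on $\{x_0\}$ give
\[
R[w;A]\le(1+\epsilon)V(A)+2\epsilon V(\{x_0\})\le(1+3\epsilon)V(A).
\]
So the function $f(x)=R(x)(w(x)-(1+3\epsilon)w^*(x))$ has a nonpositive sum on each $k$-subset of $T$. In particular, $O=\{x\in T:f(x)>0\}$ has fewer than $k$ points.

Let $f^+$ and $f^-$ be the sums over $T$ of the positive and negative parts of $f$. Completing $O$ to a uniformly random $k$-subset and taking expectations gives
\[
f^+\le\frac{k-|O|}{2N-|O|}\,f^-\le\frac{f^-}2 .
\]
Completeness on $T$ gives $R[w;T]\ge(1-2\epsilon)V(T)$, that is, $f^--f^+\le5\epsilon V(T)$. Hence $f^++f^-\le15\epsilon V(T)$, and
\[
R[\,|w-w^*|;T]\le18\epsilon V(T)\le18\epsilon b .
\]
Let $\hat\chi_i$ be a sign $\ell$ that maximizes $w(i,\ell)$. By \eqref{eq:sep}, each $i$ with $\hat\chi_i\ne\chi_i$ contributes at least $\Delta b/(4N)$ to the left side. So there are at most $72\epsilon N/\Delta=N/10$ such indices.

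\emph{Recovering $\chi$ takes many samples.} We use Assouad's argument. For every $\chi$, the expected fraction of wrong signs is at most $\frac23\cdot\frac1{10}+\frac13=0.4$. So there are two vectors, differing in a single coordinate, on which the average probability of error in that coordinate is at most $0.4$. The laws of the data under these two vectors have total variation distance at least $0.2$.

In (I) only the samples from $R$ depend on $\chi$, and each pair $\{i\}\times\{\pm1\}$ has $R$-mass $q=1/(2N)$. In (II) only the samples from $P$ depend on $\chi$, and each pair has $P$-mass $q=p/N$. Each such sample contributes KL divergence $q\Delta\ln\frac{1+\Delta}{1-\Delta}\le3q\Delta^2$. By Pinsker's inequality, at least $1/(38q\Delta^2)$ of them are needed. Since $N=\Omega(d/(pr^2))$, both bounds follow.
\end{proof}

\section{Other Related Work}\label{sec:related}

Two papers continue the study of sandwiching begun in \cite{GRSW}. Gopalan, Narodytska, Reingold, Sharan and Wieder \cite{GNRSW} prove bounds for $\log w$. These are incomparable with \eqref{eq:ideal}, and their error depends on the range of $\log w$. Gopalan, Kim, Singhal and Zhao \cite{GKSZ} show that low-degree tests suffice to sandwich the moments of $[0,1]$-valued predictors, with additive error. Our test $\psi(a)=-a$ is the analogue of their degree-two condition. Recent work on unbounded density ratios \cite{WG,LG} bounds a global estimation error relative to a model class, rather than giving guarantees on each set of a class.

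Multi-calibration was introduced in \cite{HKRR}. Its optimal dependence on an additive error parameter was found by Collina, Lu, Noarov and Roth \cite{CLNR}. Noarov and Roth \cite{NR} attain it with deterministic predictors, and Okoroafor \cite{Oko} with an ERM oracle. Like these works, Section~\ref{sec:round} passes from sequential forecasts to a batch guarantee.

The tools in that section have earlier sources. Lemma~\ref{lem:root} is the root-finding step of calibrated and defensive forecasting \cite{FV,VTS}, with one extra action. Lemma~\ref{lem:pass} uses random playouts \cite{CS,RSS}. Its black-box use of the auditor is in the spirit of Sandroni's theorem on passing forecast tests \cite{San} and of reductions from learning to refutation \cite{Vad,KL}. The reverse and forward martingales in Lemma~\ref{lem:gen} come from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. Mathiasen, Qian and Zhivotovskiy \cite{MQZ} adapt them to symmetrized agnostic predictors. To our knowledge, the promotion scheme, the multiplicative guarantee and its sample complexity are new.

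\appendix

\section{Gap Instances for Multi-calibration}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Both instances have two states $S_1,S_2$, with $P(S_2)=q$ small, and $\mC=\{C\}$. Each state has at most one point in $C$ and at most one outside it.

For the first claim, let $R(S_2)=c\in(0,1)$, and set
\[
R(C|S_1)=\alpha,\quad P(C|S_1)=0,\quad R(C|S_2)=1,\quad P(C|S_2)=1-\alpha .
\]
This partition is $\alpha$-multi-calibrated, and $R(C)=\alpha+c(1-\alpha)$ can take any value in $(\alpha,1)$. We have $P(C)=q(1-\alpha)$ and $R[w;C]=c^2/q+O(1)$. As $q\to0$,
\[
\frac{\E_{R|_C}[w]}{\rho(C)}\ \longrightarrow\ \frac{c^2(1-\alpha)}{R(C)^2}=\frac1{1-\alpha}\Big(1-\frac\alpha{R(C)}\Big)^2 .
\]

For the second claim, let $R(S_2)=1/2$ and $S_1\subseteq C$. Set $P(C|S_2)=\alpha$ and $R(C|S_2)=a$, where $a=\alpha/(2K)$, and take $q<a/(4K)$. The partition is $\alpha$-multi-calibrated and $P(C),R(C)\ge1/2$. Finally,
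\[
K\,V(C)=\frac{K}{4(1-q)}+\frac{Ka^2}{4q\alpha}\le\frac K2+\frac a{8q}<\frac a{4q}\le R[w;C].\qedhere
\]
\end{proof}

\section{Additional Proofs}\label{app:mart}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Fix $C$, $\phi$ and $\eta\in H$. For $n<t\le2n$, let
\[
X_t=1_C(x_t)g_\phi(z_{<t};z_t),\qquad Y_t=1_C(x_t)s_\phi(x_t)^2,\qquad W_t=X_t-3\eta Y_t .
\]
Then $X_t^2\le Y_t\le1$. Write $\bar Y=\E_\D[1_Cs_\phi^2]$, and recall that $\eta\le1/4$.

\emph{Reverse step.} Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{t+1},\dots,z_{2n}$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $W_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the example $z_t$ is uniform in the multiset. So by \eqref{eq:loo}, the variable $q_t=\eta(X_t-\eta Y_t)$ satisfies $\E[q_t\mid\mathcal G_t]\le2\kappa D/n$.

We have $|q_t|\le\frac54\eta\sqrt{Y_t}\le\frac12$, so $q_t^2\le2\eta^2Y_t$. Since $e^{q-q^2}\le1+q$ for $|q|\le1/2$,
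\[
\E[e^{\eta W_t}\mid\mathcal G_t]\le\E[e^{q_t-q_t^2}\mid\mathcal G_t]\le1+2\kappa D/n .
\]
Conditioning successively on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$ gives $\E\exp(\eta\sum_tW_t)\le e^{2\kappa D}$. Hence $\sum_tW_t\le3\kappa D/\eta$, except with probability $e^{-D}$.

\emph{Forward step.} Let $\bar W_t=\E[W_t\mid z_1,\dots,z_{t-1}]$. We have $|W_t|\le\frac74\sqrt{Y_t}$, so $|\eta W_t|\le1$ and $W_t^2\le4Y_t$. Since $e^q\le1+q+q^2$ for $|q|\le1$,
\[
\E[e^{-\eta W_t}\mid z_1,\dots,z_{t-1}]\le\exp(-\eta\bar W_t+4\eta^2\bar Y).
\]
Thus $\exp\big(\sum_t(\eta\bar W_t-\eta W_t-4\eta^2\bar Y)\big)$ has expectation at most $1$. Except with probability $e^{-D}$,
\[
\sum_t\bar W_t\le\sum_tW_t+4\eta n\bar Y+D/\eta .
\]
The left side equals $n(\E_\D[1_C\bar g_\phi]-3\eta\bar Y)$. Combining the two steps, except with probability $2e^{-D}$,
\begin{equation}\label{eq:fixed}
\E_\D[1_C\bar g_\phi]\le7\eta\E_\D[1_Cs_\phi^2]+\frac{4\kappa D}{\eta n}.
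\end{equation}

\emph{All sets at once.} Haussler's theorem \cite{Hau} says that under any distribution, a class of VC dimension at most $d$ has an $\epsilon$-cover in $L_1$ of size at most $e(d+1)(2e/\epsilon)^d$. Fix such a cover for the $x$-marginal of $\D$, with $\epsilon=1/n$. By a union bound, \eqref{eq:fixed} holds for all members of the cover, all $\phi$ and all $\eta\in H$, except with probability
\[
2e(d+1)(2en)^d\,Kn\,e^{-D}\le\delta/3 .
\]
Replacing an arbitrary $C\in\mC$ by its nearest member of the cover changes the left side of \eqref{eq:fixed} by at most $1/n$, and the right side by at most $7\eta/n$. The total change is at most $3/n\le\kappa D/(\eta n)$, which proves the lemma.
\end{proof}

\end{document}
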